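\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\proj}{\mathrm{P}_{\cH}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Depth--Width Transition of Dropout\\ in Linear Networks with Positive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Senen-Cerda and Sanders obtained a convergence rate containing the factor $p^L$ for dropout on trees of depth $L$, where $p$ is the keep probability. They conjectured a transition to a milder rate as a network becomes wide. We determine this transition for fully connected linear networks with one output, bounded positive data, and weights projected onto a box of positive values.

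For width $D$, let $B$ be $\mathrm{Binomial}(D,p)$, let $U=B^2/\E B^2$, and put $H=L\,\E[U\log U]$. Consider initializations that achieve half of the optimal improvement over the zero predictor. In the worst case over these, stochastic gradient descent (SGD) with \emph{Dropout} needs $\exp((1+o(1))H)$ steps to approach the minimum without becoming worse than the zero predictor on the way. This holds for fixed $p$ whenever $H$ dominates the logarithm of the number of weights $N$. A constant step size attains the bound, and no adaptive step size improves it. We have $e^H=p^{-L}$ for $D=1$, and $H\sim 2(1-p)L/(pD)$ for large $D$.

We also prove global convergence from every point of the box, with normalized step sizes. Gradient descent on the dropout risk takes $\mathrm{poly}(N)$ steps at every depth, and SGD takes $\mathrm{poly}(N)e^{O(L/D)}$ steps. In this model the slowdown is thus caused by the sampling of filters, and it persists at widths far above the percolation threshold $D\asymp\log L$.
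\end{abstract}

\section{Introduction}

\emph{Dropout} \citep{hinton} trains a neural network by keeping each hidden node with probability $p$, independently at every step, and updating the subnetwork that remains. A path through $L$ hidden layers survives with probability $p^L$. A thin, deep network is therefore rarely updated at all. In a wide network, almost every retained edge lies on some surviving path.

\citet{source} made this observation the basis of a study of convergence rates. For linear networks shaped like trees, they proved a rate containing the factor $p^L$ for gradient descent (GD) on the dropout risk. For fully connected networks of fixed depth and large width, they showed that a weight is updated with probability close to $p^2$, and their experiments found no exponential slowdown. They conjectured that the convergence rate passes through a transition between these regimes.

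This leaves three questions. Where does the transition occur? What replaces $p^L$ at intermediate widths? Is the slowdown unavoidable for the stochastic algorithm? We answer them for fully connected linear networks with positive weights, positive data and one output.

\subsection{Dropout and SGD}

Let $f_W$ be the output of the filtered network, a random variable depending on the input $X$ and the filters $F$. The dropout risk is $\cD(W)=\E(Y-f_W)^2$. We study the projected algorithm
\begin{equation}\label{eq:sgd}
W^{[t+1]}=\proj\bigl(W^{[t]}-\alpha^{[t+1]}\Delta^{[t+1]}\bigr),
\qquad
\Delta^{[t+1]}=\nabla_W(Y-f_W)^2\big|_{W=W^{[t]}},
\end{equation}
which uses a fresh sample of $(F,X,Y)$ at each step. The set $\cH$ is a box of positive weights, so $\proj$ clips each coordinate. The step size $\alpha^{[t+1]}\ge0$ may depend on everything observed up to time $t$.

We measure progress by the relative excess risk
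\begin{equation}\label{eq:excess}
\cE(W)=\frac{\cD(W)-\cD_*}{\cD(0)-\cD_*},\qquad \cD_*=\min_{\cH}\cD .
\end{equation}
It equals $0$ at a minimizer and $1$ at the zero predictor. The quantity that governs the convergence rate at width $D$ is
\begin{equation}\label{eq:H}
H=L\,h_p(D),\qquad
h_p(D)=\E\Bigl[\frac{B^2}{\E B^2}\log\frac{B^2}{\E B^2}\Bigr],\qquad B\sim\mathrm{Binomial}(D,p).
\end{equation}

\subsection{Summary of results}

All results concern the model of Section~\ref{sec:model}, with $p\in(0,1)$ fixed and $N$ weights. The first shows that the deterministic dynamics has no exponential slowdown.

\begin{result}
(Informal statement of Proposition~\ref{prop:gd}.) From every point of $\cH$, projected GD on $\cD$ with normalized step sizes reaches $\cE\le\epsilon$ in $\mathrm{poly}(N/\epsilon)$ steps, at every depth and width.
\end{result}

Our main result identifies the cost of the stochastic algorithm.

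\begin{result}
(Informal statement of Corollary~\ref{cor:main}.) Fix a small $\epsilon>0$. Let $T_\epsilon$ be the number of steps that \eqref{eq:sgd} needs to reach $\cE\le\epsilon$ while keeping $\cE\le1$, with the best step sizes and from the worst initialization with $\cE\le1/2$. Then
\[
\log T_\epsilon=H+O\bigl(\sqrt{H\log N}+\log N\bigr).
\]
\end{result}

Since $h_p(1)=\log(1/p)$, this recovers $p^{-L}$ for a path. Since $h_p(D)\sim 2(1-p)/(pD)$, the time is polynomial in $N$ exactly when $L/D=O(\log N)$. Two further bounds describe other initializations.

\begin{result}
(Informal statement of Propositions~\ref{prop:upper}(a), \ref{prop:lower}(a) and \ref{prop:uniform}.) From every point of $\cH$, SGD with normalized step sizes converges in $\mathrm{poly}(N)e^{O(L/D)}$ steps. If $L/D$ is large, it makes almost no progress during the first $e^{cL/D}$ of them. For scalar inputs, large $L$ and a uniform initialization with $\cE\le1/2$, a bounded number of steps suffices when $L/D$ is bounded.
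\end{result}

\subsection{Literature overview}

The closest work is that of \citet{source}, described above. \citet{devlin} developed its link with percolation. They located the connectivity threshold at $D\asymp\log L$ and showed that a lack of connectivity can stall training. Our lower bounds apply at widths almost linear in $L$, where the filtered network is connected with overwhelming probability. Convergence rates for shallow networks appear in \citet{shallow} and \citet{mianjy20}. A large-depth limit for residual networks with dropout is studied by \citet{maass}.

\citet{mianjy19} characterized the minimizers of the dropout risk for deep linear networks with one output. The factor $R_*$ in \eqref{eq:Z} and the optimality of equalized networks are due to them. \citet{helmbold} used networks with equal weights, whose output is a product of binomials, to show that the dropout penalty can grow exponentially with depth. These results concern the risk function, whereas ours concern training time.

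The ratio of depth to width also governs the fluctuations of randomly initialized networks \citep{hanin}. It matters for GD without dropout from Gaussian initializations as well \citep{shamir,du,hu}. \citet{schoenholz} argued that dropout limits the trainable depth of randomly initialized networks. The obstruction found here is of a different kind, as it is present arbitrarily close to a global minimizer once $L/D$ is large enough.

We borrow several ideas from probability. \citet{chatterjee} showed that an importance sampling average becomes accurate at a sample size given by the exponential of a relative entropy; see also \citet{benarous}. Representing a size-biased law by planted paths is standard for branching processes \citep{lyons}. We also use the coupling approach to concentration for contracting Markov chains \citep{marton}. The work here lies in controlling the moving weights of a nonconvex problem under arbitrary step sizes.

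\section*{A word on notation}

As in \citet{source}, square brackets index random sequences and curly brackets index deterministic ones. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $p$ and on the parameter $\kappa$ below. The same applies to $O(\cdot)$ and to $a\asymp b$, which means $cb\le a\le Cb$. We write $\E[V;A]$ for the expectation of $V$ on the event $A$.

\section{Model}\label{sec:model}

\subsection{Networks, and their paths}

The network has $d\ge1$ inputs, $L\ge2$ hidden layers of width $D\ge1$, and one output. Its filtered output is
\[
f=f_W=W_{L+1}F_LW_L\cdots F_1W_1X=\sum_\gamma P_\gamma X_{\gamma_0}F_\gamma .
\]
The $F_l$ are diagonal matrices with independent $\mathrm{Bernoulli}(p)$ entries $F_{l,i}$. A path $\gamma=(\gamma_0,\dots,\gamma_L)$ chooses an input and one node in each hidden layer. We write $P_\gamma$ for the product of its $L+1$ weights and $F_\gamma$ for the product of its $L$ filters.

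An edge is \emph{open} if none of its endpoints is dropped. For an edge $e$, let $n_e$ be the number of entries of the matrix containing it. The total number of weights is $N=dD+(L-1)D^2+D$.

\subsection{The projection set, and our assumptions}

Put $w=1/(pD+1-p)$. Define reference weights by $\omega_e=\sqrt{w/d}$ in $W_1$, by $\omega_e=w$ in $W_2,\dots,W_L$, and by $\omega_e=\sqrt w$ in $W_{L+1}$. Then $\omega_e^2\asymp1/n_e$. Fix any $\kappa>1$. We assume the following throughout.
\begin{itemize}
\item[(N1)] The samples in \eqref{eq:sgd} are independent copies of $(F,X,Y)$, the filters are independent of the data, and $0<p<1$.
\item[(N2)] Almost surely, $Y$ and all $\sqrt d\,X_j$ lie in $[1/\kappa,\kappa]$.
\item[(N3)] $\cH=\{W:\ \omega_e/\kappa\le W_e\le\kappa\omega_e\text{ for all }e\}$.
\end{itemize}
No assumption is made on the covariance of $X$. The mean output varies by a factor $\kappa^{2(L+1)}$ over $\cH$. For $d=1$, the box contains an unconstrained global minimizer (Lemma~\ref{lem:average}). All preactivations are nonnegative on $\cH$, so \eqref{eq:sgd} is also the projected algorithm for a ReLU network with the same constraints.

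\subsection{Moments of the output}

We write
\[
m=\E f,\qquad Q=\E f^2,\qquad \Lambda=\E[Yf],\qquad S=m+Q,\qquad R=Q/m^2 ,
\]
all of which are functions of $W$. Thus $\cD=\cD(0)-2\Lambda+Q$. All minimizers in $\cH$ have the same mean output (Lemma~\ref{lem:average}), which we denote by $m_*$.

Let $B_l$ be the number of nodes kept in layer $l$, and put
\begin{equation}\label{eq:Z}
Z=\prod_{l=1}^L\frac{B_l}{pD},\qquad R_*=\E Z^2=\Bigl(1+\frac{1-p}{pD}\Bigr)^L .
\end{equation}
The reference network computes $f_\omega=\bar XZ/R_*$, where $\bar X=\sum_jX_j/\sqrt d$. By independence of the layers, $H$ is the relative entropy of the $Z^2$-biased law of the filters with respect to their original law.

For $U=B^2/\E B^2$, the binomial moments give $\Var U=4(1-p)/(pD)+O(D^{-2})$ and $\E|U-1|^3=O(D^{-3/2})$. Expanding $u\log u$ at $u=1$ gives
\begin{equation}\label{eq:hasym}
h_p(D)=\frac{2(1-p)}{pD}+O(D^{-3/2}).
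\end{equation}
Since $h_p(D)>0$ for every $D$, we have $H\asymp L/D\asymp\log R_*$.

\section{Global convergence of projected GD on $\cD(W)$}

We begin with the deterministic algorithm.

\begin{proposition}\label{prop:gd}
Assume (N1)--(N3) and let $0<\epsilon\le1/4$. There is $\eta>0$ such that, for every $W^{\{0\}}\in\cH$, the iterates
\[
W^{\{t+1\}}=\proj\Bigl(W^{\{t\}}-\frac{\eta}{S(W^{\{t\}})}\nabla\cD(W^{\{t\}})\Bigr)
\]
satisfy $\cE(W^{\{t\}})\le\epsilon$ for all $t\ge(N/\epsilon)^C$.
\end{proposition}

The normalization $S$ does not involve the labels. The proof, in Appendix~\ref{app:gd}, rests on the following inequality. It implies that every stationary point of the projected flow is a global minimizer over $\cH$, including those on the boundary.

\begin{lemma}\label{lem:key}
Assume (N1)--(N3). If $W\in\cH$ and $\cE(W)\ge\epsilon$, where $0<\epsilon\le1$, then some $\widetilde W\in\cH$ satisfies
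\[
\nabla\cD(W)\cdot(W-\widetilde W)\ge c\,(\epsilon/N)^4\,S(W).
\]
\end{lemma}

\subsection{Sketch of the proof}

The risk is a convex function of the path weights, and it is invariant under permutations within each layer. Averaging over permutations therefore lowers it. Averaging one inner layer need not produce a network of the same architecture, but averaging all layers from some layer onward does.

We scan backward from the output and stop when the accumulated asymmetry exceeds a small threshold. The layers already passed are almost symmetric. This makes the averaging direction almost tangent to the set of networks. A simultaneous rescaling of the nodes makes it point into $\cH$.

\section{Convergence rate of dropout SGD}

\subsection{Upper and lower bounds}

\begin{proposition}\label{prop:upper}
Assume (N1)--(N3). Let $0<\epsilon,\delta\le1/4$ and $s=\log(N/(\epsilon\delta))$.
\begin{itemize}
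\item[(a)] There are a step size rule and $T\le\exp(C(L/D+s))$ such that, from every $W^{[0]}\in\cH$, we have $\cE(W^{[T]})\le\epsilon$ with probability at least $1-\delta$. The rule periodically sets the step size to a fixed multiple of $1/S(W^{[t]})$.
\item[(b)] There are a constant step size and
\[
T\le\exp\bigl(H+C\sqrt{Hs}+Cs\bigr)
\]
with the following property. From every $W^{[0]}\in\cH$ with $\cE(W^{[0]})\le1/2$, with probability at least $1-\delta$, we have $\cE(W^{[T]})\le\epsilon$ and $\max_{t\le T}\cE(W^{[t]})\le1$.
\end{itemize}
\end{proposition}

We give two lower bounds. The first holds for every initialization and restricts the step sizes. The second allows all step sizes and has the sharp exponent, but concerns initializations whose mean output is too large.

\begin{proposition}\label{prop:lower}
Assume (N1)--(N3) and let $W^{[0]}\in\cH$.
\begin{itemize}
\item[(a)] There is $c_1>0$ such that the following holds. If $\alpha^{[t+1]}\le e^{c_1H}/(L\,S(W^{[t]}))$ for all $t$, then with probability at least $1-Ce^{-c_1H}$,
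\[
|\cE(W^{[t]})-\cE(W^{[0]})|\le Ce^{-c_1H}\bigl(1+\cE(W^{[0]})\bigr)\qquad\text{for all }t\le e^{c_1H}.
\]
\item[(b)] For all $a,K,\delta>0$ there is $C'=C'(p,\kappa,a,K,\delta)$ such that the following holds for arbitrary step sizes depending on the past. Suppose that $m(W^{[0]})\ge(1+a)m_*$, and let $\tau$ be the first time that $\cE(W^{[t]})>K$. Then with probability at least $1-\delta$,
\[
m(W^{[t]})\ge(1+a/2)m_*\quad\text{and}\quad\cE(W^{[t]})\ge ca^2
\qquad\text{for all }t<\min\bigl\{\tau,\ e^{H-C'\sqrt H}\bigr\}.
\]
\end{itemize}
\end{proposition}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{The transition}

Define $T_\epsilon$ as the least $T\ge1$ with the following property. For every $W^{[0]}\in\cH$ with $\cE(W^{[0]})\le1/2$, some step size rule achieves $\cE(W^{[T]})\le\epsilon$ and $\max_{t\le T}\cE(W^{[t]})\le1$ with probability at least $2/3$. The rule may depend on the data distribution.

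\begin{corollary}\label{cor:main}
Assume (N1)--(N3). There is $\epsilon_0=\epsilon_0(p,\kappa)>0$ such that, for $0<\epsilon\le\epsilon_0$ and all $L\ge2$ and $D,d\ge1$,
\[
H-C\sqrt H\ \le\ \log T_\epsilon\ \le\ H+C\sqrt{H\log(N/\epsilon)}+C\log(N/\epsilon).
\]
\end{corollary}

For fixed $d$ and $\epsilon$, and $L\to\infty$, this gives three regimes.
\begin{itemize}
\item If $D$ is fixed, then $\log T_\epsilon\sim h_p(D)L$.
\item If $1\ll D\ll L/\log L$, then $\log T_\epsilon\sim 2(1-p)L/(pD)$.
\item If $L/\log L=O(D)$, then $T_\epsilon$ is polynomial in $N$.
\end{itemize}

For scalar inputs and uniform initializations, the dependence on $N$ can be removed.

\begin{proposition}\label{prop:uniform}
Assume (N1)--(N3) and $d=1$. For $\epsilon,\delta>0$ there is $C'=C'(p,\kappa,\epsilon,\delta)$ such that the following holds for $L\ge C'$. Let $W^{[0]}\in\cH$ be a multiple of $\omega$ with $\cE(W^{[0]})\le1/2$. Then there are a constant step size and $T\le C'\exp(H+C'\sqrt H)$ such that, with probability at least $1-\delta$, the projection is never active, $\max_{t\le T}\cE(W^{[t]})\le1$, and $\cE(W^{[T]})\le\epsilon$.
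\end{proposition}

Together with Proposition~\ref{prop:lower}(b), this shows that for small $\epsilon$ the worst-case time over these initializations stays bounded as $L\to\infty$ if and only if $L/D$ does. Corollary~\ref{cor:main} and Proposition~\ref{prop:uniform} are proved in Appendix~\ref{app:uniform}.

\subsection{Discussion}

An inner edge lies on an open path with probability $p^2(1-(1-p)^D)^{L-2}$, which tends to $p^2$ when $D\gg\log L$. At $D=\sqrt L$, for example, each weight receives a constant fraction of all updates. Yet $T_\epsilon$ is exponential in $\sqrt L$. The update frequency therefore does not determine the rate.

The limiting differential equation does not determine it either, by Proposition~\ref{prop:gd}. On a single path, dropout just multiplies the excess risk by $p^L$, and GD can absorb this factor in its step size. Proposition~\ref{prop:lower} shows that SGD cannot.

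\subsection{Sketch of the proof}

The update has a part $2Y\nabla f$ that raises the weights and a part $-2f\nabla f$ that lowers them. The mean of the second part comes from filters that are typical for the $f^2$-biased law. Near a minimizer, such filters occur about once in $e^H$ samples. With more samples than this, SGD follows GD.

With fewer samples, the lowering part is essentially absent. To cover large step sizes, we compare the two parts after truncating the change in $\log m$ at one. The comparison is uniform in the step size and yields a supermartingale.

\section{Conclusion}

For linear networks with one output and positive weights and data, the transition conjectured by \citet{source} is governed by the entropy $Lh_p(D)$. This entropy interpolates between $L\log(1/p)$ for a path and $2(1-p)L/(pD)$ for a wide network.

We have not treated signed weights, several outputs or \emph{Dropconnect}. Our sharp lower bound is a worst case over initializations, and it does not cover runs in which the relative excess risk first grows beyond a fixed bound. Whether a similar entropy governs networks that use their nonlinearities remains open.

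\appendix

\section{Basic estimates}\label{app:basic}

For an array $V=(V_\gamma)$, put $f_V=\sum_\gamma V_\gamma X_{\gamma_0}F_\gamma$ and $\langle V,V'\rangle=\E[f_Vf_{V'}]$. The associated seminorm is monotone: if $|V|\le V'$ entrywise, then $\|V\|\le\|V'\|$. We regard $\Lambda$ and $\cD$ also as functions of arrays, so that
\[
\cD(P)=\cD(0)-2\Lambda(P)+\|P\|^2 .
\]
An array is \emph{attainable} if it is the array of path weights of some $W\in\cH$. Write $\Gamma=\cD(0)-\cD_*$ and $|\xi|_\omega=\max_e|\xi_e|/\omega_e$.

\subsection{Contributions of single edges}

Let $\hat f_e$ be the sum of $P_\gamma X_{\gamma_0}F_\gamma$ over the paths through $e$, with the filters at the endpoints of $e$ set to one. Then $W_e\partial_ef=\hat f_e\mathbf 1[e\text{ open}]$. These quantities sum to $f$ over the edges of any one matrix.

\begin{lemma}\label{lem:edges}
Let $W\in\cH$.
\begin{itemize}
\item[(i)] If $e,e'$ belong to the same matrix, then $\hat f_e\le\kappa^6\hat f_{e'}$. In particular, $\hat f_e\ge cf/n_e$.
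\item[(ii)] $W_e\partial_em\asymp W_e\partial_e\Lambda\asymp m/n_e$ and $0\le W_e\partial_eQ\le CQ/n_e$. Hence $|\partial_e\cD|\le CS\omega_e$ and $|\nabla\cD\cdot\xi|\le CLS|\xi|_\omega$.
\item[(iii)] If $|\xi|_\omega\le1/L$, then $|\cD(W+\xi)-\cD(W)-\nabla\cD(W)\cdot\xi|\le CL^2|\xi|_\omega^2S(W)$.
\end{itemize}
\end{lemma}

\begin{proof}
The quantity $\hat f_e$ is the product of the forward signal at the tail of $e$, the weight $W_e$, and the backward signal at its head. The rows of a weight matrix agree up to a factor $\kappa^2$, and so do its columns and the coordinates of $X$. Each of the three factors therefore varies by at most $\kappa^2$ within a matrix. This proves (i), and taking expectations gives the first claim of (ii).

Now condition on everything except the filters adjacent to the matrix containing $e$. This fixes every $\hat f_{e'}$ in that matrix; let $A$ be their sum. We have $fW_e\partial_ef\le CA^2/n_e$. The conditional mean of $f^2$ is at least $p^4A^2$. This gives the bound on $\partial_eQ$.

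For (iii), the change in $P_\gamma$ is $O(L|\xi|_\omega)P_\gamma$, and it differs from its linearization by $O(L^2|\xi|_\omega^2)P_\gamma$. Insert these bounds in the quadratic expression for $\cD$.
\end{proof}

\subsection{Averaging over layers}

Let $\Pi_l$ average an array over the coordinates $\gamma_l,\dots,\gamma_L$, and let $\Pi_{L+1}$ be the identity. Permutations within a hidden layer preserve the law of the filters. The $\Pi_l$ are therefore nested self-adjoint projections that preserve $\Lambda$, and
\begin{equation}\label{eq:pyth}
\cD(P)=\cD(\Pi_lP)+\|P-\Pi_lP\|^2 .
\end{equation}

For $W\in\cH$, let $\beta_k(i)$ be the total weight of the paths from node $i$ of layer $k$ to the output. Let $\bar\beta_k$ be its average over $i$. For $1\le k\le L$, define
\begin{equation}\label{eq:rvg}
r_k(i)=\frac{\bar\beta_k}{\beta_k(i)},\qquad
v_k(j)=\frac{\beta_{k-1}(j)}{D\bar\beta_k},\qquad
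1+g_k(j,i)=\frac{W_k(i,j)}{r_k(i)v_k(j)} .
\end{equation}
Since $\beta_{k-1}(j)=\sum_iW_k(i,j)\beta_k(i)$, the number $v_k(j)$ is a weighted average of column $j$ of $W_k$. Let $\bar v_k$ be its average over $j$. We have $0<r_k\le\kappa^2$, $1+g_k\asymp1$ and $\sum_ig_k(j,i)=0$. Writing $g_k$ for $g_k(\gamma_{k-1},\gamma_k)$, we obtain
\begin{equation}\label{eq:markov}
P_\gamma=\beta_0(\gamma_0)D^{-L}\prod_{k=1}^L(1+g_k),
\qquad
\Pi_lP=P\Big/\prod_{k=l}^L(1+g_k).
\end{equation}
A path drawn with probability proportional to $P_\gamma$ is thus a Markov chain with transition probabilities $(1+g_k)/D$.

\begin{lemma}\label{lem:average}
Let $W\in\cH$ have path weights $P$.
\begin{itemize}
\item[(i)] Every $\Pi_lP$ is attainable. The set $\cC$ of attainable arrays fixed by $\Pi_2$ is convex and contains a minimizer $P_*$.
\item[(ii)] $\cD(W)-\cD_*\ge\|P-P_*\|^2\ge R_*(m-m_*)^2$.
\item[(iii)] $R_*\le R\le Ce^{CL/D}$.
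\item[(iv)] $\Gamma\asymp m_*\asymp1/R_*$ and $S\le C(1+\cE)\Gamma$. If $\cE\le1/2$, then $S\asymp m\asymp\Gamma$ and $R\le CR_*$.
\end{itemize}
If $d=1$, a multiple of $\omega$ in $\cH$ minimizes $\cD$ over all of $\R^N$.
\end{lemma}

\begin{proof}
(i) Replace $W_l(i,j)$ by $v_l(j)$, all entries of $W_k$ by $\bar v_k$ for $l<k\le L$, and all entries of $W_{L+1}$ by $\bar\beta_L$. The new weights lie in $\cH$, and their products telescope to $\Pi_lP$.

Consequently, $\cC$ consists of the arrays
\begin{equation}\label{eq:C}
P_\gamma=z\,b(\gamma_1)\,a(\gamma_1,\gamma_0).
\end{equation}
Here $a$ and $b$ take values in the intervals allowed for $W_1$ and $W_2$, and $z$ lies in the product of the intervals allowed for the other $L-1$ matrices. These constraints are linear in the variables $(z,zb,zba)$, so $\cC$ is convex. It contains a minimizer by \eqref{eq:pyth}.

(ii) Optimality of $P_*$ on $\cC$ gives $\cD(\Pi_2P)-\cD_*\ge\|\Pi_2P-P_*\|^2$. With \eqref{eq:pyth}, this is the first inequality. For every path we have $\E[F_\gamma Z]=p^LR_*$, so
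\begin{equation}\label{eq:repro}
\E[f_VZ]=R_*\,\E f_V .
\end{equation}
By Cauchy--Schwarz, $\|V\|^2\ge R_*(\E f_V)^2$. This gives the second inequality, and also $R\ge R_*$.

(iii) Replacing $X$ by the constant vector $(1,\dots,1)/\sqrt d$ changes $R$ by a bounded factor. For that input, $R=\E p^{-J}$, where $J$ counts the hidden nodes shared by two independent copies of the chain \eqref{eq:markov}. Given the past, the copies meet in the next layer with probability at most $C/D$. Hence $\E p^{-J}\le(1+C/D)^L$.

(iv) We have $\cD(0)-\cD(W)\le2\kappa m-R_*m^2\le\kappa^2/R_*$. Conversely, let $\theta=\E[\bar XY]/\E\bar X^2$, which lies in $[\kappa^{-2},\kappa^2]$. The output $\theta f_\omega$ is realized by a multiple of $\omega$ in $\cH$, and its risk is at most $\cD(0)-c/R_*$. Thus $\Gamma\asymp1/R_*$.

Next, $Q\le2\kappa m+\cE\Gamma$ and $m\le\sqrt{Q/R_*}$, which give $S\le C(1+\cE)\Gamma$. If $\cE\le1/2$, then also $2\kappa m\ge\Gamma/2$. The remaining claims of (iv) follow.

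Finally, if $d=1$, then $\Pi_1V$ is constant for every array $V$. By \eqref{eq:pyth}, the output $\theta f_\omega$ is then optimal among all arrays.
\end{proof}

\section{Proof of Proposition~\ref{prop:gd}}\label{app:gd}

\subsection{A feasible descent direction -- Proof of Lemma~\ref{lem:key}}

Put $\rho_k=\max_{i,j}|g_k(j,i)|$ and $\vartheta=c'\epsilon^2/N$. We first choose a small constant $c_0$, and then a sufficiently small $c'$.

\medskip\noindent
\emph{Case 1: $Q\le c_0m$.} By Lemma~\ref{lem:edges}(ii), every edge satisfies $W_e\partial_e\cD\le-cS/N$. Moreover $m\le c_0/R_*<m(\omega)$, so $W_e<\omega_e$ for some $e$. Multiplying this weight by $\kappa$ gives the required $\widetilde W$.

\medskip\noindent
\emph{Case 2: $Q>c_0m$ and $\sum_{k=2}^L\rho_k>\vartheta$.} Let $l\ge2$ be the largest index for which $\sigma:=\sum_{k=l}^L\rho_k>\vartheta$. Then $\sum_{k>l}\rho_k\le\vartheta$. By \eqref{eq:markov}, $\Pi_kP\asymp P$ entrywise for every $k\ge l$. Define
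\[
P'=\Pi_lP,\qquad V=P\sum_{k=l}^L\frac{g_k}{1+g_k}.
\]

We first show that $-V$ is a descent direction. The $k$th term of $V$ vanishes when summed successively over $\gamma_L,\dots,\gamma_k$. Hence $\Pi_lV=0$, and so $\Lambda(V)=\langle P',V\rangle=0$. Also,
\[
V-(P-P')=P'\sum_{k=l}^Lg_k\prod_{l\le j<k}(1+g_j)\Bigl(\prod_{j>k}(1+g_j)-1\Bigr),
\]
which gives
\begin{equation}\label{eq:err}
\|V-(P-P')\|\le C\sigma\vartheta\|P\|.
\end{equation}

Choose $k\ge l$ and an edge $e$, from node $j$ of layer $k-1$ to node $i$ of layer $k$, with $|g_k(j,i)|\ge\sigma/L$. Consider the array $V'=\Pi_{k+1}P-\Pi_kP=g_k\Pi_kP$. The coefficient of $F_{k-1,j}F_{k,i}$ in the multilinear function $f_{V'}$ has absolute value at least
\[
c\,|g_k(j,i)|\,\hat f_e\ge\frac{c\sigma f}{LD^2}.
\]
Extracting the coefficient of one Bernoulli variable increases the $L^2$ norm by at most the factor $(p(1-p))^{-1/2}$. Since $LD^2\le2N$, we conclude that
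\begin{equation}\label{eq:gap}
\|P-P'\|\ge\|V'\|\ge c\sigma\|P\|/N .
\end{equation}
For small $c'$, the bound in \eqref{eq:err} is thus at most $\|P-P'\|/2$. The derivative of $\cD$ at $P$ in direction $V$ is therefore
\begin{equation}\label{eq:desc}
2\langle P-P',V\rangle\ge\|P-P'\|^2\ge c\vartheta^2Q/N^2\ge c(\epsilon/N)^4S .
\end{equation}

It remains to realize $-V$ by a direction that points into $\cH$. Keep $r_k$ from \eqref{eq:rvg} for $l\le k\le L$, but now set $r_{l-1}=r_{L+1}=1$ and $g_{L+1}=0$. Put $\xi_k=0$ for $k<l$, and
\[
\xi_k(i,j)=W_k(i,j)\Bigl(-\frac{g_k(j,i)}{1+g_k(j,i)}+r_{k-1}(j)-r_k(i)\Bigr),\qquad l\le k\le L+1 .
\]
The terms involving $r$ telescope along each path. The derivative of $P$ in direction $\xi$ is therefore $-V$. For $l<k\le L$ we have $r_{k-1}(j)=\bar v_k/v_k(j)$. Substituting \eqref{eq:rvg} gives $\xi_k(i,j)=r_k(i)(A_k(i,j)-W_k(i,j))$, where
\[
A_k(i,j)=
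\begin{cases}
v_l(j),&k=l,\\
\bar v_k+g_k(j,i)\,(\bar v_k-v_k(j)),&l<k\le L,\\
\bar\beta_L,&k=L+1.
\end{cases}
\]
In the middle case $|g_k|\le\vartheta\le1/D$, so $A_k(i,j)$ is a convex combination of the numbers $v_k(\cdot)$. In all three cases it is thus an average of entries of $W_k$. Hence $\widetilde W=W+\xi/\kappa^2$ lies in $\cH$, and \eqref{eq:desc} proves the claim.

\medskip\noindent
\emph{Case 3: $Q>c_0m$ and $\sum_{k=2}^L\rho_k\le\vartheta$.} Now $P'=\Pi_2P$ lies in $\cC$, and $P=(1+O(\vartheta))P'$. By \eqref{eq:C}, the entries of $P$ are comparable to each other, and so are those of $P_*$. In particular $Q\le CR_*m^2$. Together with $Q>c_0m$, this gives $m\ge cm_*$. Hence $P_*\le CP'$ entrywise.

For small $t>0$, the array $P''=(1-t)P'+tP_*$ lies in $\cC$, so some $W''\in\cH$ realizes it. Put $\xi_e=W_e\log(W''_e/W_e)$. This has the sign of $W''_e-W_e$ and at most $\kappa^2$ times its size, so $W+\xi/\kappa^2\in\cH$. The derivative of $P$ in direction $\xi$ is
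\[
P\log(P''/P)=t(P_*-P)+O(t^2+\vartheta)P .
\]
Convexity of $\cD$ in the path weights gives
\[
\nabla\cD(W)\cdot\xi\le-t\,\cE\Gamma+C(t^2+\vartheta)S .
\]
By Lemma~\ref{lem:average}(iv), $\cE\Gamma\ge c\epsilon S$. Taking $t$ to be a small multiple of $\epsilon$ bounds the right side by $-c\epsilon^2S$. \qed

\subsection{Approximate gradient steps}

For $W\in\cH$, let $W^+=\proj(W-\eta\nabla\cD(W)/S(W))$. We call $W'\in\cH$ an \emph{approximate step} from $W$ with parameter $\eta$ if $|W'-W^+|_\omega\le\eta^{3/2}$. The next lemma contains Proposition~\ref{prop:gd}.

\begin{lemma}\label{lem:steps}
There is $C_0$ such that the following holds for $0<\epsilon\le1/4$ and $\eta_1>0$. Let $(W^{\{j\}})$ be a sequence of approximate steps with parameters in $[\eta_1,(\epsilon/N)^{C_0}]$. Then $\cE(W^{\{j\}})\le\max\{\cE(W^{\{0\}}),\epsilon\}$ for all $j$, and $\cE(W^{\{j\}})\le\epsilon$ for $j\ge C(N/\epsilon)^{10}/\eta_1$.
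\end{lemma}

\begin{proof}
Consider one step. By Lemma~\ref{lem:edges}, we have $|W'-W|_\omega\le C\eta$ and $|\cD(W')-\cD(W)|\le CL\eta S$. If $\cE(W)<\epsilon/2$, Lemma~\ref{lem:average}(iv) then gives $\cE(W')\le\epsilon$.

Suppose that $\cE(W)\ge\epsilon/2$. The point $W^+$ minimizes
\[
A\mapsto\nabla\cD(W)\cdot(A-W)+\frac{S}{2\eta}\|A-W\|_2^2
\]
over $\cH$. The squared diameter of $\cH$ is at most $CL$. Compare with $W+t(\widetilde W-W)$, where $\widetilde W$ comes from Lemma~\ref{lem:key} and $t=c\eta(\epsilon/N)^4/L$. This gives $\nabla\cD(W)\cdot(W^+-W)\le-c\eta(\epsilon/N)^9S$.

By Lemma~\ref{lem:edges}, the approximation and the Taylor remainder add at most $C(L\eta^{3/2}+L^2\eta^2)S$. For large $C_0$ we therefore have
\[
\cD(W')\le\cD(W)-c\eta(\epsilon/N)^9S .
\]

Put $x=\cD(W)-\cD(0)$. On $\cH$ we have $|x|\le2\kappa S$ and $e^{-CL}\le S\le e^{CL}$. Each such step thus lowers $x$ by at least $\nu(|x|+e^{-CL})$, where $\nu=c\eta_1(\epsilon/N)^9$. There can be at most $CL/\nu$ such steps in a row.
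\end{proof}

\section{The size-biased law of the filters}\label{app:entropy}

For $W\in\cH$, let $\Q_W$ be the law with density $f^2/Q$ with respect to the law of one sample. Define
\[
\Xi=\log(f^2/Q),\qquad \sH(W)=\E_{\Q_W}\Xi,\qquad \ell=1+L/D .
\]
Since $\E_{\Q_W}e^{-\Xi/2}=R^{-1/2}$, Jensen's inequality gives
\begin{equation}\label{eq:RH}
R\le e^{\sH(W)}.
\end{equation}

Expanding $f^2$ shows that the filters can be sampled under $\Q_W$ in two stages. First draw two paths $(\gamma,\gamma')$ with probability proportional to
\begin{equation}\label{eq:pair}
\E[X_{\gamma_0}X_{\gamma'_0}]\,P_\gamma P_{\gamma'}\prod_{l=1}^Lp^{-\mathbf 1[\gamma_l=\gamma'_l]} .
\end{equation}
Then set the filters on both paths to one, and draw the others independently. The $f$-biased law has the same description with one path. Given the paths, $B_l$ stochastically dominates $1+\mathrm{Binomial}(D-1,p)$. By Hoeffding's inequality, for each fixed $q$,
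\begin{equation}\label{eq:negmom}
\E[(D/B_l)^q\mid\text{paths}]\le C_q .
\end{equation}

\begin{lemma}\label{lem:conc}
For $s\ge1$, put $u(s)=C(\sqrt{\ell s}+s)$ with $C$ large enough. Then for every $W\in\cH$,
\[
\Q_W\bigl[\,|\Xi-\sH(W)|>u(s)\,\bigr]\le2e^{-s}.
\]
\end{lemma}

\begin{proof}
Let $f_0$ be the output at the constant input $(1,\dots,1)/\sqrt d$. All expectations below are under $\Q_W$.

\emph{Step 1: the filters given the paths.} Fix both paths and the filters outside layer $l$. Then $f_0$ is a positive multiple of $V=\sum_ia_iF_{l,i}$, where $a_i\asymp1/D$. Let $V'$ be an independent copy of $V$. We have $\E(V-V')^4\le C/D^2$, and $\E V^{-2}\le C$ by \eqref{eq:negmom}. For $|t|\le1$, symmetrization and Cauchy--Schwarz give
\[
\E e^{t(\log V-\E\log V)}\le\E\cosh\Bigl(t\log\frac V{V'}\Bigr)
\le1+t^2\,\E\frac{(V-V')^2}{2VV'}\le e^{Ct^2/D}.
\]
The layers are independent given the paths. By Jensen's inequality, the same bound holds for each increment of the Doob martingale of $\log f_0$ over the layers. With $G=\E[\log f_0\mid\gamma,\gamma']$, we obtain
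\[
\E[e^{t(\log f_0-G)}\mid\gamma,\gamma']\le e^{Ct^2L/D}.
\]

\emph{Step 2: the paths.} Changing $(\gamma_l,\gamma'_l)$ alters at most four filters under the natural coupling. By \eqref{eq:negmom}, it changes $G$ by at most $C/D$.

The weight \eqref{eq:pair} is a product of factors involving consecutive layers, and each factor varies by a bounded ratio. The pairs $(\gamma_l,\gamma'_l)$ therefore form a Markov chain on $D^2$ states with all transition probabilities at least $c/D^2$. Two copies can be coupled to merge with probability at least $c$ at each step. The Doob martingale of $G$ thus has increments bounded by $(C/D)\sum_{j\ge0}(1-c)^j$. Hoeffding's lemma gives $\E e^{t(G-\E G)}\le e^{Ct^2L/D^2}$.

\emph{Step 3: the input.} We have $|\log f-\log f_0|\le\log\kappa$. Combining Steps 1 and 2 with Cauchy--Schwarz and Hoeffding's lemma gives $\E e^{t(\Xi-\sH(W))}\le e^{Ct^2\ell}$ for $|t|\le1/4$. Apply Markov's inequality with $t=\pm\min\{1/4,\sqrt{s/\ell}\}$.
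\end{proof}

\begin{lemma}\label{lem:compare}
For $W\in\cH$ and $s=4+\log(R/R_*)$, we have $|\sH(W)-H|\le2u(s)+s$. In particular, $\sH(W)\le C\ell$ on $\cH$. If $R\le KR_*$, then $|\sH(W)-H|\le C_K\sqrt\ell$.
\end{lemma}

\begin{proof}
Put $\Xi_*=\log(Z^2/R_*)$. Lemma~\ref{lem:conc}, applied to the network $\omega$ with constant input, shows that $\Xi_*$ concentrates around $H$ under the $Z^2$-biased law.

Consider the measure with density $fZ/\sqrt{QR_*}=e^{(\Xi+\Xi_*)/2}$. By \eqref{eq:repro}, its total mass is $\sqrt{R_*/R}=e^2e^{-s/2}$. By Cauchy--Schwarz and Lemma~\ref{lem:conc}, each of the events
\[
\{|\Xi-\sH(W)|>u(s)\},\qquad\{|\Xi_*-H|>u(s)\}
\]
has mass at most $\sqrt2e^{-s/2}$. On $\{|\Xi-\Xi_*|>s\}$ the density is at most $e^{-s/2}(e^\Xi+e^{\Xi_*})$, so this event has mass at most $2e^{-s/2}$.

Since $2\sqrt2+2<e^2$, some outcome with $f>0$ lies outside all three events. This proves the first claim. The others follow from it, Lemma~\ref{lem:average}(iii) and $H\asymp L/D$.
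\end{proof}

\begin{lemma}\label{lem:lln}
For $t=1,\dots,n$, let $f_t$ be the output on a fresh sample of a network in $\cH$ that depends on the past. Suppose that these networks satisfy $\sH\le\bar H$ and $S\le\bar S$. Let $\chi_t$ be adapted, with $|\chi_t|\le f_t+f_t^2$. If $s\ge1$ and $n\ge\exp(\bar H+u(s)+2s)$, then
\[
\E\max_{k\le n}\Bigl|\sum_{t\le k}\bigl(\chi_t-\E[\chi_t\mid\text{past}]\bigr)\Bigr|\le Cn\bar Se^{-s}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the event that $\Xi\le\bar H+u(s)$ at step $t$. Write $\chi_t=\chi'_t+\chi''_t$, with $|\chi'_t|\le f_t+f_t^2\mathbf 1_A$ and $|\chi''_t|\le f_t^2\mathbf 1_{A^c}$. Conditionally on the past, Lemma~\ref{lem:conc} gives $\E|\chi''_t|\le2e^{-s}\bar S$. By \eqref{eq:RH},
\[
\E(\chi'_t)^2\le2Rm^2+2Q^2e^{\bar H+u(s)}\le4\bar S^2e^{\bar H+u(s)}.
\]
Apply Doob's $L^2$ inequality to the first part and the triangle inequality to the second.
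\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\eta_0=(\epsilon/N)^{C_1}$, where $C_1\ge C_0$ is a large constant. We divide time into blocks of $n$ steps and keep the step size constant within each block.

\medskip\noindent
\emph{One block.} Suppose that the block starts at $W$, with $\sH(W)\le\bar H$ and step size $\alpha=\eta/(nS)$. Here $S=S(W)$ and $\eta\le\eta_0$. Let $\Delta_{t,e}$ be coordinate $e$ of the stochastic gradient for sample $t$, evaluated at the fixed point $W$. Let $\Theta_{t,e}=(1+f)\partial_ef$, evaluated in the same way. Then
\[
|\Delta_{t,e}|\le C\Theta_{t,e}\le C(f+f^2)/\omega_e,\qquad \E\Theta_{t,e}\le CS\omega_e .
\]

Call the block \emph{good} if, for every $e$, all centered partial sums of $\Delta_{t,e}$ and $\Theta_{t,e}$ have absolute value at most $\eta nS\omega_e$. Take $n=\lceil\exp(\bar H+u(s')+2s')\rceil$ for some $s'\ge1$. By Lemma~\ref{lem:lln}, Markov's inequality and a union bound, the block is good with probability at least $1-CN^2e^{-s'}/\eta$.

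We claim that a good block performs an approximate step with parameter $\eta$. Both $\partial_ef$ and $f\partial_ef$ are polynomials in the weights with nonnegative coefficients and degree at most $2L+1$. At a point within distance $a\le1/L$ of $W$ in $|\cdot|_\omega$, the stochastic gradient therefore differs from $\Delta_{t,e}$ by at most $CLa\Theta_{t,e}$. In a good block, $\alpha\sum_t\Theta_{t,e}\le C\eta\omega_e$. By induction, all iterates stay within distance $C\eta$ of $W$. The sum of the first $k$ unclipped increments of coordinate $e$ is then
\[
-k\alpha\,\partial_e\cD(W)+O(L\eta^2\omega_e).
\]

To handle clipping, consider two scalar recursions $x_k,y_k$ with the same start, clipped to the same interval. Let $z_k$ be the difference between the partial sums of their unclipped increments. Clipping is monotone and $1$-Lipschitz, so
\[
(x_{k+1}-y_{k+1})_+\le\bigl((x_k-y_k)_++z_{k+1}-z_k\bigr)_+ .
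\]
Induction gives $x_k-y_k\le\max_{j\le k}(z_k-z_j)$. By symmetry, $|x_k-y_k|\le2\max_j|z_j|$. The clipped recursion with constant increments $-\alpha\partial_e\cD(W)$ ends at $W_e^+$. The block therefore ends within distance $CL\eta^2\le\eta^{3/2}$ of $W^+$, which proves the claim.

\medskip\noindent
\emph{Proof of (a).} Use $\eta=\eta_0$ in every block. By Lemma~\ref{lem:compare}, we may take $\bar H=C\ell$. By Lemma~\ref{lem:steps}, $(N/\epsilon)^C$ good blocks suffice. With $s'=Cs$, all of them are good with probability at least $1-\delta$. The total number of steps is at most $\exp(C(\ell+s))$.

\medskip\noindent
\emph{Proof of (b).} On $\{\cE\le1/2\}$, Lemmas~\ref{lem:average}(iv) and~\ref{lem:compare} give $S\asymp1/R_*$ and $\sH\le\bar H:=H+C\sqrt\ell$. On this set, the constant step size $\alpha=c\eta_0R_*/n$ gives parameters $\eta\le\eta_0$ with $\eta\asymp\eta_0$.

By Lemma~\ref{lem:steps}, every block starts in this set as long as the earlier blocks are good. Within a good block, $\cE$ changes by at most $CL\eta_0\le1/2$. We conclude as in (a), now with $\log T\le H+C(\sqrt{\ell s}+s)$. Since $\ell\le1+CH$, this is the stated bound. \qed

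\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{Arbitrary initializations -- Proof of (a)}

Let $V=\sum_ia_iF_{l,i}$ with $a_i\ge0$ and $\sum_ia_i=1$. Since $V\le1$, we have $\Var\sqrt V\ge\Var(V)/4\ge p(1-p)/(4D)$. Hence $\E\sqrt V\le e^{-c/D}\sqrt{\E V}$. Applying this to one layer at a time gives $\E\sqrt f\le e^{-cL/D}\sqrt m$. Also, $\E f\le\sqrt{Q/R_*}$. There is therefore $c_2>0$ such that
\[
\E\sqrt{(f+f^2)/S}\le2e^{-c_2H}\qquad\text{on }\cH .
\]

Take $c_1=c_2/3$. Let $\Sigma$ be the sum of $\alpha L(f+f^2)$ over the first $\lfloor e^{c_1H}\rfloor$ steps. Subadditivity of the square root gives $\E\sqrt\Sigma\le2e^{(3c_1/2-c_2)H}$. Thus $\Sigma\le e^{-c_1H}$ with probability at least $1-2e^{-c_1H}$.

By Lemma~\ref{lem:edges}(ii), both $\partial_e\log Q$ and $\partial_e\log\Lambda$ lie in $[0,C\omega_e]$ on $\cH$. One step therefore changes $\log Q$ and $\log\Lambda$ by at most
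\[
C\alpha(1+f)\sum_eW_e\partial_ef\le C\alpha L(f+f^2).
\]
When $\Sigma\le e^{-c_1H}$, the risk thus changes by at most $Ce^{-c_1H}S(W^{[0]})$. Lemma~\ref{lem:average}(iv) completes the proof. \qed

\subsection{Arbitrary step sizes -- Proof of (b)}

By Lemma~\ref{lem:average}(ii) and (iv), the bound on $\cE$ follows from the bound on $m$. In the rest of the proof, constants may depend on $a,K,\delta$. If $H\le(C')^2$, the claim concerns only $t=0$. We may therefore assume that $H$, and hence $L$, is as large as needed. In particular, $\ell\asymp H$.

Put $m_1=(1+a/2)m_*$ and
\[
\mathcal R=\{W\in\cH:\ \cE(W)\le K,\ m(W)\ge m_1\}.
\]
We may assume that $W^{[0]}\in\mathcal R$, since otherwise $\tau=0$. On $\mathcal R$, Lemma~\ref{lem:average} gives $Q\asymp m\asymp m_*$ and $R\le CR_*$.

\medskip\noindent
\emph{Step 1: exceptional samples.} Let $\zeta\le1/(2\kappa)$ be a small constant, to be chosen in Step 3. The constants $c,C$ do not depend on it. By Lemmas~\ref{lem:conc} and~\ref{lem:compare}, there is $C_\zeta$ such that on $\mathcal R$,
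\begin{equation}\label{eq:trunc}
\E[f^2;\,f\le b]\le\zeta^2Q,\qquad\text{where } b^2=Q\,e^{H-C_\zeta\sqrt H}.
\end{equation}
Call a step from $\mathcal R$ \emph{exceptional} if $f>\zeta^2b$. By Markov's inequality, this has conditional probability at most $\zeta^{-4}e^{-H+C_\zeta\sqrt H}$. For large $C'$, the probability of an exceptional step before time $e^{H-C'\sqrt H}$ is at most $\delta/2$.

\medskip\noindent
\emph{Step 2: comparison of upward and downward moves.} Fix $W\in\mathcal R$ and any step size $\alpha\ge0$. Let $W'$ be the next iterate, and put $I=\log m(W')-\log m(W)$. We claim that
\begin{equation}\label{eq:updown}
\E[\min\{1,I_-\};\,f\le\zeta^2b]\ \le\ C\zeta^2\,\E[\min\{1,I_+\};\,f\le\zeta^2b].
\end{equation}
If $f\le1/\kappa$, then $f\le Y$ and no weight decreases. The claim is therefore trivial when $\zeta^2b\le1/\kappa$. Assume from now on that $\zeta^2b>1/\kappa$. Then \eqref{eq:trunc} gives
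\begin{equation}\label{eq:first}
\E[f;\,f>\zeta]\le\zeta Q+Q/b\le C\zeta m .
\end{equation}
The function $\log m$ is convex in the logarithms of the weights. Hence
\begin{equation}\label{eq:jensen}
I\ge\sum_e\pi_e\log(W'_e/W_e),\qquad\pi_e=W_e\partial_em/m\asymp1/n_e .
\end{equation}

Put $\eta=\alpha L$. Each weight decreases by at most $2\alpha f\partial_ef$, so \eqref{eq:jensen} gives
\[
I_-\le C\alpha f\sum_eW_e\partial_ef\le C\eta f^2 .
\]
Moreover, $I_->0$ requires $f>1/\kappa$, which has probability at most $C\zeta m$ by \eqref{eq:first}. With \eqref{eq:trunc}, the left side of \eqref{eq:updown} is at most
\begin{equation}\label{eq:down}
Cm\min\{\eta\zeta^2,\zeta\}=C\zeta^2m\min\{\eta,1/\zeta\}.
\end{equation}

For the upward moves, let $\varrho_e=\log(\kappa\omega_e/W_e)\in[0,2\log\kappa]$ measure the distance to the upper face of $\cH$. Jensen's inequality for a uniformly random path gives
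\[
\sum_e\frac{\varrho_e}{n_e}\ge\log\frac{m(\kappa\omega)}{m(W)}\ge(L+1)\log\kappa-C\ge cL .
\]
Put $\Omega=L^{-1}\sum_{e\text{ open}}\varrho_e/n_e$, so that $0\le\Omega\le C$. Since $f$ is increasing in the filters, $\E[f;\,e\text{ open}]\ge p^2m$. Hence $\E[f\Omega]\ge cm$. By \eqref{eq:first}, also $\E[f\Omega;\,f\le\zeta]\ge cm$ for small $\zeta$.

Suppose that $f\le\zeta$. Then the step is not exceptional, and $Y-f\ge1/(2\kappa)$. By Lemma~\ref{lem:edges}(i), each open edge receives an unclipped increment of at least $c\alpha f\omega_e$. After clipping,
\[
\log(W'_e/W_e)\ge\min\{\varrho_e,\log(1+c\alpha f)\}\ge c\varrho_e\min\{1,\alpha f\}.
\]
By \eqref{eq:jensen}, it follows that
\[
\min\{1,I\}\ge c\,\Omega\min\{1,\eta f\}\ge c\,\Omega f\min\{\eta,1/\zeta\}.
\]
The expectation on the right side of \eqref{eq:updown} is therefore at least $cm\min\{\eta,1/\zeta\}$. With \eqref{eq:down}, this proves the claim.

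\medskip\noindent
\emph{Step 3: a supermartingale.} Choose $k\ge1$ with $((1+a/2)/(1+a))^k\le\delta/2$, and put
\[
M(W)=\min\{1,(m_1/m(W))^k\}.
\]
We have $M\ge c$ on $\mathcal R$, and $M$ is $k$-Lipschitz as a function of $\log m$. Thus
\[
M(W')-M(W)\le-c\min\{1,I_+\}+k\min\{1,I_-\}.
\]
Stop the process $M(W^{[t]})$ when $W^{[t]}$ leaves $\mathcal R$, and send it to zero permanently at an exceptional step. For small $\zeta$, \eqref{eq:updown} shows that the result is a nonnegative supermartingale.

It starts at a value of at most $\delta/2$, so it reaches one with probability at most $\delta/2$. If $m$ falls below $m_1$ before time $\tau$ without an exceptional step, then it does reach one. Adding the probability from Step 1 completes the proof. \qed

\section{Proofs of Corollary~\ref{cor:main} and Proposition~\ref{prop:uniform}}\label{app:uniform}

\subsection{Proof of Corollary~\ref{cor:main}}

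The upper bound is Proposition~\ref{prop:upper}(b) with $\delta=1/4$. For the lower bound we may assume that $H$, and hence $L$, is large.

Write $P_*$ in the form \eqref{eq:C}. Since $m_*\asymp m(\omega)$, its factor $z$ is within a constant factor of the value for $\omega$. The allowed range extends a factor $\kappa^{L-1}$ to either side of that value. Thus $tP_*$ is attainable for $t\in[1/2,3/2]$. Optimality at $t=1$ gives $\Lambda(P_*)=\|P_*\|^2=\Gamma$, so $\cE(tP_*)=(t-1)^2$.

Start from a network that realizes $\tfrac32P_*$, and apply Proposition~\ref{prop:lower}(b) with $a=1/2$, $K=1$ and $\delta=1/3$. For $d=1$, this network can be taken to be a multiple of $\omega$. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

Here $o(1)$ refers to $L\to\infty$, uniformly in $D$ and $T$. Put $\mu=m/m_*$. Since $d=1$, we have $\Lambda=\mu\Gamma$ and $Q=\rho\mu^2\Gamma$. Here $\rho=\E p^{-J}/R_*\ge1$, with $J$ as in the proof of Lemma~\ref{lem:average}(iii). Hence
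\begin{equation}\label{eq:mu}
\cE=1-2\mu+\rho\mu^2 .
\end{equation}
Initially $\rho=1$ and $|\mu-1|\le1/\sqrt2$. Therefore $W^{[0]}=(1+o(1))\omega$.

Let $z$ solve $\dot z=e^z-e^{2z}$ with $z(0)=\log\mu^{[0]}$. Then $|e^z-1|$ decreases to zero. Choose $\tau_0$, depending only on $\epsilon$, such that $(e^{z(\tau_0)}-1)^2\le\epsilon/2$. Define
\[
k=\sum_e\frac1{(n_eW_e^{[0]})^2}\asymp L,\qquad\alpha=\frac{\tau_0}{2k\Gamma T}.
\]
Stop the process when $\mu$ leaves $[1/4,2]$, or when some weight has changed by a relative amount of more than $L^{-2/3}$.

Before stopping, all $g_l$ are $O(L^{-2/3})$. Since they sum to zero over the next node, two copies of the chain \eqref{eq:markov} meet in a given layer with conditional probability $(1+O(L^{-4/3}))/D$. Thus $\rho=1+o(1)$. It follows that $S\le C\Gamma$ and, by Lemma~\ref{lem:compare}, that $\sH\le H+C\sqrt\ell$.

On $\{f>0\}$, put $G=\max_l(D/B_l)^2$. By Lemma~\ref{lem:edges}(i), an unclipped step has size at most $C\alpha(f+f^2)G$ in $|\cdot|_\omega$. By \eqref{eq:negmom} with $q=8$, the mean of $G$ is at most $CL^{1/4}$ under both size-biased laws. The expected total size of the steps up to stopping or time $T$ is therefore at most $C\tau_0L^{-3/4}$. With probability $1-o(1)$, the condition on the weights does not stop the process, and the projection is never active.

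On this event, all increments within a step have the same sign, and $\partial_e\log m=(1+o(1))/(n_eW_e^{[0]})$ along the step. Since the $W_e\partial_ef$ sum to $f$ over each matrix, the mean value theorem gives
\[
\log\mu^{[t+1]}-\log\mu^{[t]}=(1+o(1))\,\frac{\tau_0}{T\Gamma}\,(Y-f)f .
\]
The conditional mean of $(Y-f)f/\Gamma$ is $\mu-\rho\mu^2$, and its absolute first moment is bounded. The $o(1)$ terms thus contribute $o(1)$ in probability. By Lemma~\ref{lem:lln}, the maximum of the martingale part has mean at most $C\tau_0e^{-s}$ when
\[
T=\bigl\lceil\exp\bigl(H+C\sqrt\ell+u(s)+2s\bigr)\bigr\rceil .
\]

Choose first $s$ and then $L$ large in terms of $\epsilon$ and $\delta$. By the discrete Gr\"onwall inequality, with probability at least $1-\delta$, the sequence $\log\mu^{[t]}$ stays within any prescribed distance of $z(t\tau_0/T)$. On this event the process is never stopped, and \eqref{eq:mu} gives the claimed bounds on $\cE$. Finally, $\ell\le1+CH$ gives $T\le C'\exp(H+C'\sqrt H)$. \qed

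\end{document}
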